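# Uniform variance reduction for rare-event capacity constraints: upper and lower bounds for arbitrary independent demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far uniform variance reduction, introduced by Barrera, Homem-de-Mello, Moreno, Pagnoncelli and Canessa, can be taken when a decision selects a subset of $C$ independent demands and a capacity for their sum. Write the risk level as $\alpha=C^{-\kappa}$, with $14\le\kappa\le C$. For arbitrary known marginal laws we construct one importance sampling measure, a mixture of product measures, that serves all decisions with violation probability at most $10\alpha$. Under this measure, the variance of their conditional estimator is at most $\alpha C^{O(\log^4\kappa)}$ times that of crude Monte Carlo. An example with ON-OFF connections of unequal bandwidths shows that no measure can guarantee a factor below $\alpha C^{\Omega(\log\kappa)}$. More generally, as $\alpha\to0$, a factor $\alpha^{1-o(1)}$ is attainable for all marginal laws if and only if $\log C=o(\log(1/\alpha))$. We also obtain corresponding sample size bounds for Sample Average Approximation.

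## 1 Introduction

Sampling methods for chance-constrained programs usually need a sample size proportional to $1/\alpha$, where $\alpha$ is the tolerated probability of violation [11]. Barrera et al. [2] proposed to overcome this by combining Sample Average Approximation (SAA) with importance sampling (IS). Since the sample is drawn before the decision is known, one IS measure must work for all relevant decisions. They call this requirement *uniform variance reduction*. They also observe that the likelihood ratio can be conditioned on the coordinates that a decision actually uses. For a network with Bernoulli demands and a product IS measure, they prove a uniform reduction by some factor $\varepsilon<1$.

Other sample size reductions for rare chance constraints rely on assumptions about the distribution. Nemirovski and Shapiro [13] obtain conservative approximations from polylogarithmically many samples under concentration assumptions. Blanchet, Zhang and Zwart [4] treat power-law tails. Choi et al. [5] obtain an asymptotic polynomial saving for densities with regularly varying logarithm.

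In the simulation literature, Glasserman and Juneja [7] use mixtures of exponential tilts to estimate many tail probabilities of one sum. Song and Fellouris [15] construct small mixtures for combinatorially many exit regions of a light-tailed walk. Beh and Morio [3] characterize the minimax IS density for finitely many events under the ordinary, unconditioned likelihood ratio.

In this paper we show that the conditioning idea of [2] works with no assumption on the marginals. The independent demands may be discrete, heavy-tailed and all different. We give a nonasymptotic bound that covers all $2^C$ subsets and all capacities with one measure. We also give a lower bound, valid for every IS measure, which rules out a distribution-free relative variance polynomial in $C$ and $\log(1/\alpha)$. Together they identify the range of $C$ in which asymptotically optimal uniform reduction is always possible. We know of no earlier result of either kind for arbitrary marginals.

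The upper bound comes from a knapsack problem in which the sampler must guess a solution without knowing which items are available. Viewing such a solution as a partial labeling that has to be completed was suggested by the disambiguation theorem of Alon, Hanneke, Holzman and Moran [1]. The proof also borrows the absorption method [14], the pigeonhole argument for subset sums used in [6], the halving algorithm [10], compression by majority vote [12] and Gumbel perturbations [8].

Section 2 states the results and derives their consequences for SAA. Section 3 treats the knapsack problem, and Section 4 converts its solution into an IS measure. Section 5 contains the lower bounds, and Section 6 concludes.

## 2 Capacity constraints and uniform variance reduction

Throughout, $\log$ has base 2, $[n]=\{1,\dots,n\}$, and all implicit constants are absolute.

### 2.1 The conditional estimator

Let $\xi_1,\dots,\xi_C$ be independent real random variables with joint law $\mu$, where $C\ge2$. A *decision* is a pair $x=(S,w)$ with $S\subseteq[C]$ and $w\in\mathbb R$. Its violation probability is
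$$p(x):=\mathbb P\{\xi(S)>w\},\qquad \xi(S):=\sum_{c\in S}\xi_c .$$
In the network model of [2], $S$ is the set of connections routed through a link and $w$ is the capacity of the link. The chance constraint is $p(x)\le\alpha$, and we define $\kappa$ by $\alpha=C^{-\kappa}$.

An *IS measure* is any probability measure $\nu$ on $\mathbb R^C$ with $\mu\ll\nu$. It may depend on $\mu$ and $\alpha$, but not on $x$. Let $\hat\xi\sim\nu$ and $L=d\mu/d\nu$. Denoting marginals by subscripts, put
$$Z_x:=\mathbb 1_{\{\hat\xi(S)>w\}}\,\mathbb E\big[L(\hat\xi)\mid\hat\xi_S\big]=\mathbb 1_{\{\hat\xi(S)>w\}}\,\frac{d\mu_S}{d\nu_S}(\hat\xi_S).$$
Then $\mathbb E Z_x=p(x)$. The average of $Z_x$ over an i.i.d. sample of size $N$ is the estimator $\hat p^{\mathrm{IS}_0}(x)$ of [2], except that we do not require $\nu$ to be a product measure.

As in [2], we ask for variance reduction only at decisions that are not far from feasible.

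**Definition 1.** For $\alpha<1/10$, the *best distribution-free reduction factor* is
$$\varepsilon^*(C,\alpha):=\sup_\mu\ \inf_\nu\ \sup_{x:\,0<p(x)\le10\alpha}\ \frac{\operatorname{Var}(Z_x)}{p(x)(1-p(x))},$$
where $\mu$ ranges over product measures on $\mathbb R^C$. We call the quotient the *variance ratio* at $x$.

### 2.2 Main results

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $\kappa\ge2$ and $K:=(\kappa C)^{A\log^4\kappa}$. For any independent $\xi_1,\dots,\xi_C$ there is an IS measure, which is a mixture of at most $K$ product measures, such that for every decision $x$*
$$Z_x\le K\max\{p(x),\alpha\}\quad\text{w.p.1.}\tag{1}$$

**Theorem 3.** *Let $r\in[C]$, $n=\lfloor C/r\rfloor$ and $\kappa\ge2^r(r+6)$. There are independent demands, each an integer multiple of a Bernoulli variable, with the following property. For every IS measure there is a decision $x$ with $3\alpha\le p(x)\le5\alpha$ such that*

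1. *$\mathbb E Z_x^2\ge9\alpha^2n^r$;*
2. *$\mathbb P\{\hat p^{\mathrm{IS}_0}(x)\le\alpha\}>1/2$ whenever $N\le n^r/4$.*

The second assertion says that SAA is more likely than not to accept a decision that violates the constraint by a factor of three. The theorems are proved in Sections 4 and 5.

**Corollary 4.** *There are absolute constants $A_1,A_2>0$ such that, for $14\le\kappa\le C$,*
$$\alpha\,C^{A_1\log\kappa}\le\varepsilon^*(C,\alpha)\le\alpha\,C^{A_2\log^4\kappa}.\tag{2}$$
*Moreover, along any sequence of pairs $(C,\alpha)$ with $\alpha\to0$, we have $\varepsilon^*(C,\alpha)\le\alpha^{1-o(1)}$ if and only if $\log C=o(\log(1/\alpha))$.*

*Proof.* If $0\le Z_x\le\varepsilon\le1$, the variance ratio is at most $\varepsilon$, because $\operatorname{Var}(Z_x)\le\varepsilon p(x)-p(x)^2$. This is the criterion of [2, Proposition 5]. Theorem 2 therefore gives $\varepsilon^*\le10K\alpha$; when $10K\alpha>1$, take $\nu=\mu$. For $\kappa\le C$ this is the upper bound in (2).

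In Theorem 3 the variance ratio is at least $\alpha(9n^r-25)/5$, which is at least $\alpha n^r$ if $n\ge7$. Take the largest $r$ with $2^r(r+6)\le\kappa$. Then $r\ge1$ and $r=\Omega(\log\kappa)$. Also $C\ge\kappa\ge\max\{14r,4r^2\}$, so $n\ge14$ and $n\ge C/(2r)\ge\sqrt C$. This proves (2).

The condition $\log C=o(\log(1/\alpha))$ means that $\kappa\to\infty$. In that case
$$\frac{\log K}{\log(1/\alpha)}\le\frac{A(1+\log\kappa)\log^4\kappa}{\kappa}\to0 .$$
Otherwise $\kappa\le\kappa_0$ along a subsequence, for some $\kappa_0\ge14$. Apply Theorem 3 with $r=1$ to $C'=\lfloor\alpha^{-1/\kappa_0}\rfloor\le C$ demands, and set the others to zero. For small $\alpha$ this gives $\varepsilon^*\ge\alpha C'$. □

### 2.3 Sample size for SAA

Because (1) bounds the estimator itself, it controls the whole sampled feasibility set.

**Corollary 5.** *Let $\kappa\ge2$ and $\eta,\beta\in(0,1)$, and draw $N\ge8K\eta^{-2}(C+\ln(2/\beta))$ samples from the measure of Theorem 2. With probability at least $1-\beta$,*
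$$\{x:p(x)\le(1-\eta)\alpha\}\subseteq\{x:\hat p^{\mathrm{IS}_0}(x)\le\alpha\}\subseteq\{x:p(x)\le(1+\eta)\alpha\}.$$

*Proof.* Fix $S$. Both $p$ and its estimator are nonincreasing in $w$. For the first inclusion it suffices to consider the smallest $w$ with $p(S,w)\le(1-\eta)\alpha$. There $Z_x\le K\alpha$, and Bernstein's inequality bounds the failure probability by $e^{-N\eta^2/(3K)}$.

If $p(x)>(1+\eta)\alpha$, then $Z_x\le Kp(x)$ and $\alpha\le(1-\eta/2)p(x)$. Chernoff's bound gives $\mathbb P\{\hat p^{\mathrm{IS}_0}(x)\le\alpha\}\le e^{-N\eta^2/(8K)}$. These events increase with $w$, so their union obeys the same bound. Now sum over the $2^C$ sets $S$. □

For $\kappa\le C$ and fixed $\eta,\beta$, the sample size is $C^{O(\log^4\kappa)}$, whereas crude sampling needs order $C^\kappa$ for a single decision with $p(x)=\alpha$. The same sample serves every link of a network.

## 3 A knapsack problem with an unknown set of items

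### 3.1 Problem description

Let $M\ge2$ and $H\ge3$ be integers. There are $C\le M$ *items* and $q\le M$ *labels*. A label $t\in[q]$ has a *cost* $h(t)\in\{0,\dots,H\}$, a *weight* $\omega(t)\in[1,M]$ and a *mass* $m(t)=\omega(t)M^{-h(t)}$. On item $c$ it has an arbitrary real *value* $a_c(t)$. Put $u_c(t)=(h(t),a_c(t))$.

For a labeling $z\in[q]^S$, define $a(z)$ and $u(z)$ by summing over $S$, and define $\omega(z)$ and $m(z)$ by multiplying over $S$. Let
$$\bar p(z):=\sum_{z'\in[q]^S:\ a(z')\ge a(z)}m(z').$$
Let $k$ be the least positive integer with
$$2^k\ge(2kH+1)^4.\tag{3}$$
Then $k=O(\log H)$ and $2^k>1296k^4$.

**Theorem 6.** *There is a list $\mathcal P$ of $M^{O(k^4)}$ product probability measures on $[q]^C$ such that, for every $S\subseteq[C]$ and $z\in[q]^S$,*
$$\sum_{P\in\mathcal P}P_S(z)\ge\frac{m(z)}{2M^{288k^4}\,\bar p(z)}.$$

We need some terminology. Write $(h,a)\preceq(h',a')$ if $h=h'$ and $a\le a'$. This order is preserved by addition and reversed by negation. Let $\Gamma=\{-H,\dots,H\}\times\mathbb R$, and let $\mathcal D\subseteq\Gamma$ be the set of all differences $u_c(t')-u_c(t)$. Thus $0\in\mathcal D=-\mathcal D$ and $|\mathcal D|\le M^3$.

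The following notions refer to a given pair $(S,z)$.

- A *move* replaces the label $z_c$ of one item $c\in S$ by some $t\ne z_c$. Its *vector* is $u_c(t)-u_c(z_c)$.
- A set $B\subseteq S$ *supplies* a vector $v$ if some moves on distinct items of $B$, possibly none, have total vector $\succeq v$. If disjoint sets supply $v$ and $v'$, their union supplies $v+v'$.
- A vector $v\in\Gamma$ is *flexible in* $U\subseteq S$ if each of $v$ and $-v$ is supplied by a set of at most $k$ items of $U$.
- A move on an item of $U$ is *rigid in* $U$ if its vector is not flexible in $U$.

The plan is to set aside a few items that can imitate all the remaining flexible moves. A short description then identifies the direction of the rigid moves. The choices that remain are handled by an exponential family with at most $k$ parameters.

We start with a familiar reduction from knapsack algorithms (cf. [9]).

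**Lemma 7.** *Every family $\mathcal F$ of moves has a subfamily $\mathcal K$, with $|\mathcal K|<4^k$, that has the following property. If $X$ is a set of fewer than $2^k$ items and some move of $\mathcal F$ outside $X$ has vector $v$, then some move of $\mathcal K$ outside $X$ has vector $\succeq v$.*

*Proof.* For each of the $2H+1$ possible costs, take from each item its most valuable move in $\mathcal F$ of that cost, if there is one. Keep the $2^k$ most valuable of these moves, or all of them if there are fewer.

If the item of the given move is represented at the cost of $v$, use its representative. Otherwise $2^k$ moves on distinct items with vectors $\succeq v$ were kept, and one of them lies outside $X$. □

### 3.2 Flexible moves

**Lemma 8.** *For every $(S,z)$ there are $72k^2$ pairwise disjoint, possibly empty, subsets of $S$, called blocks, each with at most $4k^2$ items, with the following property. If $E$ is their union, every vector flexible in $S\setminus E$ is supplied by at least $16k^2$ blocks.*

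*Proof.* *Step 1: a pigeonhole argument.* Call an entry of a list of vectors *dominated* if it is $\preceq$ a combination of the other entries with coefficients in $\{0,\pm1\}$.

Every list $v_1,\dots,v_k$ in $\Gamma$ has a dominated entry. Indeed, $2^k>(k+1)(2kH+1)$, so two distinct index sets have the same cardinality and the same total cost. Deleting their intersection leaves disjoint nonempty sets $I,I'$ with, say, $\sum_Iv_i\preceq\sum_{I'}v_i$. Every entry indexed by $I$ is then dominated. Consequently, a list of $2k$ vectors has at least $k+1$ dominated entries.

*Step 2: one block.* Let $U\subseteq S$. Say that $B\subseteq U$ *settles* $v$ if $B$ supplies $v$, or if $v$ is not flexible in $U\setminus B$. We claim that for any finitely supported random vector $v\in\Gamma$, some $B$ with $|B|\le4k^2$ settles $v$ with probability at least $1/3$.

Suppose not, and draw independent copies $v_1,\dots,v_{2k}$. Call $(v_1,\dots,v_j)$ *good* if there are disjoint sets $B_1,\dots,B_j\subseteq U$, each of size at most $2k$, such that $B_i$ supplies both $v_i$ and $-v_i$. Goodness is preserved by permuting or deleting entries. Fix one such choice of sets for every good tuple. Let $\pi_j$ be the probability that $(v_1,\dots,v_j)$ is good, with $\pi_0=1$.

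Given a good tuple of length $j<2k$, let $B$ be the union of its sets. With probability greater than $2/3$, $B$ does not settle $v_{j+1}$. In that case $v_{j+1}$ is flexible in $U\setminus B$, and the extended tuple is good. Hence
$$\pi_{2k}\ge\tfrac23\pi_{2k-1}>0.$$

On the other hand, by Step 1 and symmetry, the probability that the full tuple is good and $v_{2k}$ is dominated is at least $\frac{k+1}{2k}\pi_{2k}$. On this event, the union of the sets chosen for $(v_1,\dots,v_{2k-1})$ supplies $v_{2k}$. Therefore $\frac{k+1}{2k}\pi_{2k}\le\frac13\pi_{2k-1}$, a contradiction.

*Step 3: iteration.* Apply Lemma 7 to all moves. Let $W$ consist of the vectors in $\Gamma$ that are sums of at most $k$ vectors of moves in $\mathcal K$. Then $0\in W$ and $|W|\le4^{k^2}$.

Choose the blocks one at a time, with $U$ denoting the set of unused items. Give $v\in W$ score zero if it is not flexible in $U$. Otherwise give it score $2^{-j}$, where $j$ is the number of blocks chosen so far that supply it. Scores never increase, and their total is positive because $0$ is always flexible.

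Apply Step 2 with probabilities proportional to the scores. The resulting block reduces the total score to at most $5/6$ of its previous value. Since $(5/6)^4<1/2$, after $72k^2$ blocks the total is at most $4^{k^2}2^{-18k^2}=2^{-16k^2}$. This proves the assertion for vectors in $W$.

Finally, let $v$ be any vector flexible in $S\setminus E$. Take at most $k$ moves on distinct items outside $E$ with total $\succeq v$. Replace them one at a time by moves of $\mathcal K$, each time avoiding $E$ and the items of the other moves. Lemma 7 permits this because $|E|+k\le289k^4<2^k$.

The new total $v^+$ belongs to $W$ and satisfies $v^+\succeq v$. It is flexible in $S\setminus E$, since $-v^+\preceq-v$. So at least $16k^2$ blocks supply $v^+$, and they also supply $v$. □

### 3.3 Rigid moves

For a list $v_1,\dots,v_n\in\Gamma$ with $n\le k$, call $I\subseteq[n]$ *optimal* if there is no $I'\ne I$ with $\sum_{I'}v_j\succeq\sum_Iv_j$. Distinct optimal sets have distinct total costs. By (3) there are at most $2kH+1\le2^{k/4}$ of them.

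A *rule* is a list of at most $k$ positions, one of which is blank while the others contain elements of $\mathcal D$. To test a vector $v\in\Gamma$, insert it in the blank position $i$ and consider the optimal sets disjoint from $[i-1]$. The rule *accepts* $v$ if strictly more of these sets omit $i$ than contain $i$.

There are $M^{O(k)}$ rules, and each has two properties.

**(R1)** *It does not accept both $v$ and $-v$.* Replacing $v$ by $-v$ and $I$ by $I\triangle\{i\}$ translates every subset sum by $-v$. This preserves optimality and exchanges the two counts.

**(R2)** *If it accepts $v$, it accepts every $v'\preceq v$.* When the value of $v$ is lowered, optimal sets that omit $i$ remain optimal, and non-optimal sets that contain $i$ remain non-optimal.

**Lemma 9.** *For every $(S,z)$ and $U\subseteq S$ there are $12k$ rules, with repetitions allowed, and a set $X\subseteq U$ with $|X|\le12k^2$, such that the following holds. The vector of every move outside $X$ that is rigid in $U$ is accepted by more than half of the rules.*

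*Proof.* We may assume that rigid moves exist. Let $v_1,\dots,v_n$, with $n\le k$, be the vectors of rigid moves on distinct items. Then the empty set is optimal. Otherwise $\sum_Iv_i\succeq0$ for some nonempty $I$. For $j\in I$, the other moves in $I$ would supply $-v_j$, making $v_j$ flexible.

For each $i$, form a rule by blanking position $i$. If this rule does not accept $v_i$, the number of optimal sets disjoint from $[i]$ is at most half the number disjoint from $[i-1]$. These numbers are nonincreasing in $i$ and lie between $1$ and $2^{k/4}$. Hence
$$\text{at most }k/4\text{ of these rules fail to accept their blanked vector.}\tag{4}$$

Let $\mathcal K$ be given by Lemma 7 for the family of rigid moves. A *test* is a rule together with a set of fewer than $k$ items of $U$. A move *passes* the test if its vector is accepted or its item belongs to the set.

Take any distribution on $\mathcal K$ and draw $k$ moves independently. For $i\in[k]$, build a test from the other $k-1$ moves. Its set consists of their items. Its rule lists their vectors in order, with a blank in place of move $i$, and omits each move whose item appeared earlier among those $k-1$ moves.

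If move $i$ fails its test, its item occurs only once in the sample. Filling the blank then gives the list of first occurrences in the full sample, which does not depend on $i$. By (4), at most $k/4$ indices fail. Since move $i$ is independent of its test, some fixed test is passed with probability at least $3/4$.

By the minimax theorem, there is a distribution on tests under which each move of $\mathcal K$ passes with probability at least $3/4$. Draw $12k$ tests independently. By Hoeffding's inequality, a given move passes at most half of them with probability at most $e^{-3k/2}<4^{-k}$. So there is a choice for which every move of $\mathcal K$ passes more than half.

Let $X$ be the union of the sets of these tests. The assertion holds for the moves of $\mathcal K$ outside $X$. Since $|X|\le12k^2<2^k$, Lemma 7 and (R2) extend it to all rigid moves outside $X$. □

### 3.4 Exponential tilting in few parameters

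**Lemma 10.** *Let $V\subseteq\Gamma$ be finite, with $0\in V=-V$. There are $d\in[k]$ and $f:V\to[-1,1]^d$ with the following property. If finite families $(v_c)$ and $(v'_c)$ in $V$ satisfy*
$$\Big\|\sum_cf(v_c)-\sum_cf(v'_c)\Big\|_\infty\le8d,$$
*then $\sum_cv_c-\sum_cv'_c$ is $\preceq$ a sum of at most $16k^2$ elements of $V$.*

*Proof.* Take a longest list $b_1,\dots,b_{d-1}$ in $V$ whose subset sums have distinct costs. By (3), $d\le k$. By maximality, every $v\in V$ can be written as
$$v=\sum_{i<d}\epsilon_i(v)b_i+(0,\phi(v)),\qquad\epsilon_i(v)\in\{0,\pm1\}.$$
Fix these representations and put $\tau=\max_V|\phi|$. Define $f(v)=(\epsilon_1(v),\dots,\epsilon_{d-1}(v),\phi(v)/\tau)$, with $0/0=0$. Since $V=-V$, the vector $(0,\tau)$ is a sum of at most $d$ elements of $V$.

Under the hypothesis there are integers $n_i$, with $|n_i|\le8d$, such that
$$\sum_cv_c-\sum_cv'_c\preceq\sum_{i<d}n_ib_i+8d\,(0,\tau).$$
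The right-hand side is a sum of at most $8d(d-1)+8d^2\le16k^2$ elements of $V$. □

Put $\delta=1/(48M^4)$ and $\Theta_d=\{\theta\in\delta\mathbb Z^d:\|\theta\|_\infty\le M^2\}$. Then $|\Theta_d|\le(3M^2/\delta)^d=M^{O(d)}$.

**Lemma 11.** *Let $R\subseteq[C]$ and $d\ge1$. For $c\in R$, let $\emptyset\ne T_c\subseteq[q]$ and $F_c:T_c\to[-1,1]^d$. On $T=\prod_{c\in R}T_c$ define $F(y)=\sum_cF_c(y_c)$ and the product probability measures $P_\theta(y)\propto\omega(y)e^{\langle\theta,F(y)\rangle}$. Then, for every $z\in T$,*
$$\sum_{\theta\in\Theta_d}P_\theta(z)\ge\frac{\omega(z)}{2\sum_{y\in\mathcal Y}\omega(y)},\qquad\mathcal Y:=\{y\in T:\|F(y)-F(z)\|_\infty\le8d\}.$$

*Proof.* Let $G_c(t)$ be independent standard Gumbel variables, and put
$$s_c(t,\theta)=\ln\omega(t)+\langle\theta,F_c(t)\rangle+G_c(t).$$
We use the standard Gumbel identities. The maximizer of $b_t+G(t)$ has probabilities proportional to $e^{b_t}$, and the maximum has mean $\ln\sum_te^{b_t}+\mathbb EG$. Thus the labeling $y^\theta$ that maximizes each $s_c(\cdot,\theta)$ over $T_c$ has law $P_\theta$.

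Define
$$\Psi(\theta)=\sum_{c\in R}\Big[\max_{t\in T_c}s_c(t,\theta)-s_c(z_c,\theta)\Big]+4d\|\theta\|_1 .$$
We have $\Psi(\theta)\ge4d\|\theta\|_1$ and $\mathbb E\Psi(0)\le M\ln(M^2)\le M^2$. With probability at least $3/4$, therefore, $\Psi(0)\le4M^2$. In that case a minimizer of $\Psi$ over the whole lattice $\delta\mathbb Z^d$ lies in $\Theta_d$.

Call item $c$ *tied at* $\theta$ if its two largest values $s_c(t,\theta)$ differ by at most $2\delta$. A label of probability $\pi$ wins by more than $2\delta$ with probability
$$\frac{\pi e^{-2\delta}}{\pi e^{-2\delta}+1-\pi}\ge\pi e^{-2\delta}.$$
So, for fixed $\theta$, items are tied independently, each with probability at most $2\delta$. The probability that some $\theta\in\Theta_d$ has at least $2d$ tied items is at most
$$(3M^2/\delta)^d(2M\delta)^{2d}=4^{-d}\le1/4.$$

Hence, with probability at least $1/2$, there is a lattice minimizer $\theta\in\Theta_d$ with fewer than $2d$ tied items. For this $\theta$ put $\Delta=F(y^\theta)-F(z)$. Change $\theta_j$ by $\sigma\delta$, where $\sigma=\pm1$. Untied items keep their maximizing labels, and each tied item gains at most $2\delta$ by switching labels. Minimality gives
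$$0\le\sigma\delta\Delta_j+4d\delta+4d\big(|\theta_j+\sigma\delta|-|\theta_j|\big).$$
Using both signs, we obtain $|\Delta_j|\le8d$. If $\theta_j\ne0$, the sign opposite to that of $\theta_j$ gives $\theta_j\Delta_j\le0$.

We have shown that, with probability at least $1/2$, some $\theta\in\Theta_d$ satisfies
$$y^\theta\in\mathcal Y\quad\text{and}\quad\langle\theta,F(y^\theta)-F(z)\rangle\le0.$$
For fixed $\theta$, this event has probability at most $P_\theta(z)\sum_{y\in\mathcal Y}\omega(y)/\omega(z)$. A union bound completes the proof. □

### 3.5 Proof of Theorem 6

We first construct the list, without reference to $S$ or $z$. A *code* consists of:

- $72k^2$ disjoint blocks of at most $4k^2$ items each, with union $E$;
- a set $X$ of at most $12k^2$ further items;
- a label for each item in $E\cup X$;
- $12k$ rules.

There are $M^{O(k^4)}$ codes. Whether a block supplies a vector depends only on its items and their labels, so a code determines the sets
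$$V=\{v\in\mathcal D:\text{ each of }v,-v\text{ is supplied by at least }16k^2\text{ blocks}\},$$
$$\mathcal N=\{v\in\mathcal D:\ v\text{ is accepted by more than half of the rules}\}.$$
We have $0\in V=-V$, and $\mathcal N\cap(-\mathcal N)=\emptyset$ by (R1). Assigning distinct blocks greedily to the summands shows that
$$E\text{ supplies every sum of at most }16k^2\text{ elements of }V.\tag{5}$$

For $c\notin E\cup X$ define
$$T_c=\{t\in[q]:\ u_c(t')-u_c(t)\in V\cup\mathcal N\text{ for all }t'\in[q]\}.$$
If this set is empty, put $T_c=\{1\}$ instead. For $t,t'\in T_c$, the difference $u_c(t')-u_c(t)$ lies in $V$, since otherwise both it and its negative would lie in $\mathcal N$.

Take $d$ and $f$ from Lemma 10, and put $F_c(t)=f(u_c(t)-u_c(\min T_c))$ for $t\in T_c$. For each $\theta\in\Theta_d$, add the following product measure to $\mathcal P$. Items of $E\cup X$ receive their coded labels. Every other item $c$ receives $t\in T_c$ with probability proportional to $\omega(t)e^{\langle\theta,F_c(t)\rangle}$. Doing this for every code gives $|\mathcal P|=M^{O(k^4)}$.

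Now let $(S,z)$ be given. Choose the blocks by Lemma 8. Choose $X$ and the rules by Lemma 9 with $U=S\setminus E$. Label $E\cup X$ according to $z$, and put $R=S\setminus(E\cup X)$.

A move on $R$ either has a vector flexible in $U$, which then lies in $V$, or is rigid in $U$, in which case its vector lies in $\mathcal N$. Hence $z_c\in T_c$ for all $c\in R$. Lemma 11, applied to $z_R$, gives
$$\sum_{P\in\mathcal P}P_S(z)\ge\frac{\omega(z_R)}{2\sum_{y\in\mathcal Y}\omega(y)}.\tag{6}$$

Let $y\in\mathcal Y$. By Lemma 10 and (5), $E$ supplies $u(z_R)-u(y)$. Thus $y$ extends to a labeling $z'\in[q]^S$ with $z'_X=z_X$ and $u(z')\succeq u(z)$. In particular $a(z')\ge a(z)$. The total costs of $z'$ and $z$ agree, so
$$\frac{m(z')}{m(z)}=\frac{\omega(z')}{\omega(z)}\ge M^{-|E|}\frac{\omega(y)}{\omega(z_R)}.$$
Distinct $y$ have distinct extensions. Summing over $\mathcal Y$ yields
$$\frac{\bar p(z)}{m(z)}\ge M^{-|E|}\,\frac{\sum_{y\in\mathcal Y}\omega(y)}{\omega(z_R)}.$$
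Together with (6) and $|E|\le288k^4$, this proves the theorem. □

## 4 Constructing the importance sampling measure

We discretize probabilities rather than demands, which is why no tail assumption is needed.

*Proof of Theorem 2.* Represent $\xi_c$ as $g_c(Y_c)$, where the $Y_c$ are independent and uniform on $(0,1)$ and each $g_c:(0,1)\to\mathbb R$ is nonincreasing. Put
$$\gamma=1+1/C,\qquad M=\lceil\kappa\rceil C^2,\qquad H=\lceil\kappa\rceil+1.$$
Let $q$ be the least integer with $\gamma^{-q}\le\alpha$. Since $\gamma^C\ge2$, we have $q\le\lceil\kappa C\log C\rceil\le M$.

Label $t\in[q]$ stands for the interval $I_t=[\gamma^{-t},\gamma^{1-t})$. Its length is
$$m(t)=\gamma^{-t}/C\ge\alpha/(2C)\ge M^{-H}.$$
Define
$$h(t)=\lceil\log_M(1/m(t))\rceil,\qquad\omega(t)=m(t)M^{h(t)},\qquad a_c(t)=g_c(\gamma^{-t}).$$
These data satisfy the conditions of Section 3.1, with $k=O(\log\kappa)$.

Let $\mathcal P$ be the list from Theorem 6. Regard its members as product measures on $(0,1)^C$ by spreading the probability of each label uniformly over its interval. Add the uniform measure. For each $c$, also add the uniform measure conditioned on $Y_c<\gamma^{-q}$. Let $\tilde\nu$ be the equal mixture of these $|\mathcal P|+C+1$ measures, and let $\nu$ be its image under $(g_1,\dots,g_C)$. Then $\nu$ is a mixture of product measures, and $\mu\ll\nu$.

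Fix $x=(S,w)$ and a point $y\in(0,1)^S$ with $\sum_{c\in S}g_c(y_c)>w$. We bound the density of $\tilde\nu_S$ at $y$ from below.

If some $y_c<\gamma^{-q}$, the corresponding conditioned component has $S$-marginal density $\gamma^q\ge1/\alpha$ at $y$.

Otherwise $y$ lies in the box $\prod_{c\in S}I_{z_c}$ of a labeling $z$ with $a(z)>w$. If $a(z')\ge a(z)$ and $y'$ lies in the box of $z'$, then
$$\sum_{c\in S}g_c(y'_c/\gamma)\ge a(z')>w.$$
The union of these boxes, scaled by $1/\gamma$, is therefore contained in the violation event. Comparing volumes gives $\bar p(z)\le\gamma^{|S|}p(x)\le e\,p(x)$. By Theorem 6, the $S$-marginal densities at $y$ of the members of $\mathcal P$ add up to
$$\sum_{P\in\mathcal P}\frac{P_S(z)}{m(z)}\ge\frac1{2eM^{288k^4}p(x)}.$$

In both cases, the density of $\tilde\nu_S$ at $y$ is at least $1/(K_0\max\{p(x),\alpha\})$, where
$$K_0=2eM^{288k^4}(|\mathcal P|+C+1)=(\kappa C)^{O(\log^4\kappa)}.$$
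Hence $\mu_S(D)\le K_0\max\{p(x),\alpha\}\,\nu_S(D)$ for every Borel subset $D$ of the violation event. This is (1) for a suitable $A$. □

## 5 Limits of uniform variance reduction

Let $D$ be a subset of the violation event of $x=(S,w)$ that is determined by the coordinates in $S$. By the Cauchy–Schwarz inequality,
$$\mathbb E Z_x^2\ge\mu(D)^2/\nu(D).\tag{7}$$

### 5.1 A link with unequal bandwidths

We construct $n^r$ decisions whose typical ways of overflowing are mutually exclusive.

*Proof of Theorem 3.* Define $\rho$ by $\rho^{2^r-1}C^{-r}=4\alpha$, and put $b=C^{-r}/64$. The hypothesis on $\kappa$ gives $\alpha\le b^{2^r}$. Thus $\rho^{2^r-1}\le4C^rb^{2^r}\le b^{2^r-1}$, and $\rho\le b$.

Use connections $(i,j)$, with class $i\in\{0,\dots,r-1\}$ and $j\in[n]$. Any remaining demands are zero. Connection $(i,j)$ is ON with probability $\rho^{2^i}/C$. Its demand is zero when OFF, and when ON it is
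$$a_{ij}=3Cr\,2^i-(2C-j)>0.$$
For a set $T$ of connections, let $a(T)$ be its total bandwidth and let $h(T)=\sum_{(i,j)\in T}2^i$.

For $J=(j_0,\dots,j_{r-1})\in[n]^r$ define
$$S_J=\{(i,j):j\le j_i\},\qquad T_J=\{(i,j_i):0\le i<r\},\qquad x_J=(S_J,\ a(T_J)-1).$$
Let $D_J$ be the event that the connections in $T_J$ are ON and those in $S_J\setminus T_J$ are OFF. On $D_J$, the index $j_i$ is that of the first ON connection of class $i$. So the events $D_J$ are pairwise disjoint. All ON probabilities add up to at most $\rho$, whence
$$3\alpha\le4\alpha(1-\rho)\le\mu(D_J)\le4\alpha.$$

We claim that every $T\subseteq S_J$ with $T\ne T_J$ and $a(T)\ge a(T_J)$ satisfies $h(T)\ge2^r$. Note that
$$a(T_J)>3Cr(2^r-1)-2Cr.$$
There are three cases to exclude.

- If $h(T)\le2^r-2$, then $a(T)\le3Cr(2^r-2)<a(T_J)$.
- If $h(T)=2^r-1$ and no class is repeated, then $T$ contains exactly one connection of each class. Since $a_{ij}$ increases with $j$, we get $a(T)<a(T_J)$.
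- If $h(T)=2^r-1$ and a class is repeated, then $|T|\ge r+1$, because merging equal powers of two eventually produces the binary expansion. Since $(r+1)(2C-n)\ge2Cr$, again $a(T)<a(T_J)$.

Let $T_{\rm on}$ be the random set of all ON connections. We have $\mathbb E\rho^{-h(T_{\rm on})}\le(1+1/C)^{rn}\le e$. By the claim and Markov's inequality, the part of the violation event of $x_J$ outside $D_J$ has probability at most
$$e\rho^{2^r}=4e\alpha\rho C^r\le e\alpha/16<\alpha/5.\tag{8}$$
In particular, $3\alpha\le p(x_J)\le5\alpha$.

Given $\nu$, disjointness provides a $J$ with $\nu(D_J)\le n^{-r}$. The first assertion follows from (7).

If $N\le n^r/4$, the probability that some sample falls in $D_J$ is at most $1/4$. By (8), the contribution of samples outside $D_J$ to $\hat p^{\mathrm{IS}_0}(x_J)$ has mean less than $\alpha/5$. It therefore exceeds $\alpha$ with probability less than $1/5$. This proves the second assertion. □

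### 5.2 The role of conditioning and mixing

Theorem 2 combines the conditional likelihood ratio with a measure that is not a product. Neither ingredient can be dropped, even for the homogeneous Bernoulli demands of [2].

**Proposition 12.** *Fix an integer $\kappa\ge2$. Let the demands be i.i.d. Bernoulli with parameter $1/C$, where $C$ is sufficiently large in terms of $\kappa$, and put $\ell=\lceil\kappa\log C\rceil$. In each case below, some decision with $0<p(x)\le10\alpha$ has variance ratio at least the stated bound.*

1. *For any IS measure, if the unconditioned ratio $L$ is used in $Z_x$, the bound is $\kappa^{-\kappa}/8$.*
2. *For any product IS measure, with the conditional ratio, the bound is $\ell^{-2\kappa}/2$.*

*Proof.* If $|S|=\kappa$, then $p(S,\kappa-1)=\alpha$. The indicator vectors of these sets are distinct points, each of $\mu$-mass at least $\alpha/e$. One of them has $\nu$-mass at most $\binom C\kappa^{-1}\le\kappa^\kappa\alpha$. With the unconditioned ratio, (7) holds for every Borel subset of the violation event. It gives a variance ratio of at least $e^{-2}\kappa^{-\kappa}-\alpha$, which proves the first assertion.

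For a product measure put $\lambda=\sum_c\nu\{\hat\xi_c=1\}$. If $\lambda\le\ell^2$, the product of the $\kappa$ smallest summands is at most $(\lambda/C)^\kappa\le\ell^{2\kappa}\alpha$. For the corresponding set $S$, (7) gives a variance ratio of at least $\ell^{-2\kappa}-\alpha$.

If $\lambda>\ell^2$, take $x=([C],\ell-1)$. Exponential Markov inequalities give $p(x)\le e2^{-\ell}\le e\alpha$, and also $\nu(D)\le2^\ell e^{-\lambda/2}$ for the set $D$ of binary vectors with exactly $\ell$ ones. Since $\mu(D)\ge\ell^{-\ell}/e$, the right-hand side of (7) tends to infinity with $C$. □

Thus, for fixed large $\kappa$, neither restricted method saves any positive power of $C$. Theorem 2 saves a factor $C^{\kappa-O(\log^4\kappa)}$.

## 6 Conclusions

For capacity constraints with arbitrary independent demands, one sample can serve all decisions at a cost far below $1/\alpha$ when $\kappa$ is large. For $14\le\kappa\le C$, the exponent $\kappa$ of crude sampling is replaced, in the worst case, by an exponent between constant multiples of $\log\kappa$ and $\log^4\kappa$. The exact order of this exponent remains open.

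The results describe the limits of the method rather than a practical algorithm. The constant $A$ is large, and Theorem 2 gives no useful bound at the instance sizes tested in [2]. We have also not provided a compact mixed-integer formulation for the mixture weights. The lower bound of Theorem 3 uses unequal bandwidths and concerns estimation from one fixed IS measure, so it does not restrict methods that resample after seeing a decision.
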